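# Solving Large Linear Knapsack Problems with m Constraints at Subquadratic Expected Cost per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Zemel showed that the linear relaxation of a 0-1 knapsack problem in $n$ variables can be solved in $O(n)$ operations. Later work extended this to $m$ constraints, at a cost of $m^{O(m)}$ operations per variable. We give a randomized algorithm which, for $m\ge2$ and arbitrary integer data, solves the $m$-constraint relaxation exactly in an expected number of
$$O(n\,m^{3/2}\log^5 m)+2^{O(m^3)}$$
unit-cost arithmetic operations. The same bound holds for a linear program with $n$ real inequalities in $m$ variables confined to a given box, where it improves the leading term $O(m^2n)$ of Clarkson's algorithm. The method divides the variables into groups within which most of the relevant reduced costs have a common, certified sign. The gain is in the coefficient of $n$, and takes effect only when $n$ is very large compared with $m$.

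## 1. Introduction

Our subject is the linear knapsack problem with $m$ constraints,

$$\text{(LKP)}\qquad \max\{cx \mid Ax\le b,\ 0\le x_j\le 1,\ j=1,\dots,n\},$$

where $A$ is an $m\times n$ matrix with columns $a_j$, and all data are integers of arbitrary sign. We charge one operation for an addition, subtraction, multiplication, division, comparison or memory access, and for drawing a random integer from a given range. The data are never rounded, and our bounds do not depend on their magnitude.

For $m=1$, Balas and Zemel [3] solved (LKP) in $O(n)$ operations by a binary search for the dual multiplier. Zemel [19] and Megiddo and Tamir [17] obtained linear time for every fixed $m$, using the multidimensional search of Megiddo [16]. The coefficient of $n$ is $2^{O(m^2)}$ with Dyer's version of this search [11], and $m^{O(m)}$ with that of Agarwal, Sharir and Toledo [1]. The latter is the best published coefficient known to us.

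Other methods are polynomial in $m$ but not linear in $n$. Interior point methods [5] carry logarithmic factors in $n$ and in the magnitude of the data. The strongly polynomial bound announced in [20] is a high power of the number of inequalities, which here includes the $2n$ bounds.

Without upper bounds, the dual of (LKP) is an ordinary linear program in $m$ variables, and Clarkson's algorithm [9] solves it with leading term $O(m^2n)$. It makes $O(m)$ passes over the data, each costing one inner product per column. Faster methods for its small subproblems (see [13]) leave this term unchanged. We go below it, even in the presence of upper bounds.

**Theorem 1.** *For $m\ge 2$, there is a randomized algorithm which always finds an optimal vertex of (LKP) or detects infeasibility, and whose expected number of operations is $O(n\,m^{3/2}\log^5m)+2^{O(m^3)}$.*

The algorithm works on the dual (see section 2), and has three ingredients.

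The first is a way of choosing, among $O(m)$ given linear forms, a basis that is well scaled at a given column. The corresponding tableau has about $m^2$ entries. Nevertheless, such bases can be found for most columns by sorting about $m$ lists of about $\sqrt m$ numbers per column (see section 3). This is the main new step, and the source of the exponent $3/2$.

The second uses these bases to certify the signs of reduced costs for whole groups of variables, at a large set of trial multipliers (see section 4).

The third uses the signs to write the dual objective as a maximum of functions with far fewer terms, which are handled recursively (see section 5).

Several of the tools are borrowed. Groups that are seldom separated by a hyperplane, and the reweighting used to obtain them, come from range searching [8], [15]. Inferring signs from a random sample of forms is in the spirit of Kane, Lovett and Moran [14]. Settling many pairwise comparisons by one sort goes back to Fredman [12]. Bases of maximum determinant are the barycentric spanners of [2], and an entropy argument with a random stopping time is used in [18]. The recursion of section 5 is Chan's technique for implicit linear programs [7], run with Clarkson's algorithm.

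## 2. The Dual Problem and the Core

By a *sum with $n$ terms* we mean a function
$$f(y)=s_0(y)+\sum_{j=1}^n|s_j(y)|,\qquad y\in\mathbb R^d,$$
where the $s_j$ are affine functions with real coefficients. Given a bounded closed box $Q\subset\mathbb R^d$, consider the problem

$$\text{(DP)}\qquad \text{find the lexicographically smallest minimizer of } f \text{ on } Q .$$

Sections 3–5 prove the following.

**Theorem 2.** *For $d\ge2$, (DP) can be solved exactly in an expected number of $O(n\,d^{3/2}\log^5d)+2^{O(d^3)}$ operations.*

**Corollary.** *The same bound holds for minimizing a linear function $cy$ over a given box in $\mathbb R^d$, subject to $n$ linear inequalities with real coefficients.*

*Proof.* Add a first coordinate $y_0$, ranging over the values of $cy$ on the box, and the inequality $cy\le y_0$. Write all the inequalities as $s_j\le0$, and let $f=\sum_j\max\{0,s_j\}$. This is a sum, since $\max\{0,s\}=s/2+|s/2|$. If its minimum is positive, the program is infeasible. Otherwise the solution of (DP) is feasible and minimizes $y_0$. ‖

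Theorem 1 follows from Theorem 2 by a standard perturbation, which leaves a core problem in at most $m$ variables.

**Proposition 1.** *(LKP) reduces to one problem (DP) with $d=m$ and $n$ terms, at a cost of $O(mn)+2^{O(m)}$ further operations.*

*Proof.* Let $U\ge1$ be an integer bound on the absolute values of the data. Then $\Gamma=(mU)^m$ bounds those of the minors of $A$. Put
$$\varepsilon=\frac1{4(m+1)\Gamma^2n^{m+1}},\qquad \tilde c_j=c_j+\sum_{t=1}^{m+1}(\varepsilon j)^t,\qquad s_j(y)=\tilde c_j-ya_j .$$
Distinct values of $cx$ at vertices differ by at least $\Gamma^{-2}$, while $0\le(\tilde c-c)x\le2\varepsilon n^2<\Gamma^{-2}$. Hence a vertex optimal for $\tilde c$ is optimal for $c$.

At most $m$ of the $s_j$ vanish at any one point. Suppose that $m+1$ of them do. Their columns satisfy a nontrivial relation $\sum\mu_ja_j=0$ with integers $|\mu_j|\le\Gamma$, so that
$$0=\sum_j\mu_jc_j+\sum_{t=1}^{m+1}\varepsilon^t\sum_j\mu_jj^t .$$
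This polynomial in $\varepsilon$ has integer coefficients. Those with $t\ge1$ are at most $1/(4\varepsilon)$ in absolute value, and by Vandermonde's determinant they are not all zero. The lowest nonzero term therefore outweighs all the others together, a contradiction.

The dual of the perturbed problem is to minimize the sum $f(y)=yb+\sum_j\max\{0,s_j(y)\}$ over $y\ge0$. If (LKP) is feasible, some minimizer is determined by $m$ independent equations of the form $s_j(y)=0$ or $y_i=0$. By Cramer's rule it lies in $Q=[0,m\Gamma(U+1)]^m$.

Solve (DP) on this box, obtaining $y^*$. Fix $x_j=1$ if $s_j(y^*)>0$, and $x_j=0$ if $s_j(y^*)<0$. At most $m$ variables remain, and we solve the perturbed problem in them by enumerating its vertices. If (LKP) is feasible, complementary slackness shows that this gives an optimal vertex. If not, the remaining problem is infeasible too. ‖

From now on $D=d+1$ and $k=2D$. The symbol $C_d$ stands for any quantity bounded by $2^{O(d^3)}$.

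## 3. Finding Bases Without Computing Tableaux

Let $P$ be a finite family of vectors in a subspace $W$ of $\mathbb R^D$. We are given at most $k$ linear forms $g_i$ on $W$, none of which vanishes at any $h\in P$. The values $g_i(h)$ have already been computed. We will divide $P$ into *groups*. Their number will be at most $C_d$, so we can afford $C_d$ operations per group, but only very few per vector.

To *split* a group on an index set $I$, draw a pivot $p$ uniformly from the group. For each member $h$, sort the numbers
$$|g_i(h)/g_i(p)|,\qquad i\in I,$$
and put together the members that give the same order, with the same ties. There are at most $k^k$ parts. The part of $h$ is found by following its list of ranks down a tree. A split thus costs $O((|I|+1)\log k)$ operations per vector and $C_d$ per group. When splits are repeated, each is applied to all current groups, with fresh pivots.

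A *test* is an inequality $r(h)>\tau$, where $r(h)=|g_i(h)/g_l(h)|$ for two indices $i,l$. If $i,l\in I$, the sorted order shows how $r(h)$ compares with $r(p)$. We call the test *decided* for $h$ if, in some such split,
$$r(h)\ge r(p)>\tau\qquad\text{or}\qquad r(h)\le r(p)\le\tau .$$
It is then decided, with the same outcome, for the whole group of $h$. This can be read off the pivots and orders that define the group, without examining its members.

**Proposition 2.** *Fix a group, a test, and a set $I$ containing both indices of the test. After $q$ splits on $I$, the test is undecided for a uniformly random member of the original group with probability at most $(3/4)^q$.*

*Proof.* In any group, a random member $h$ and the pivot $p$ are independent and identically distributed. They give the same outcome of the test with probability at least $1/2$. Given that they do, $r(h)$ is at least as far from $\tau$ as $r(p)$ with probability at least $1/2$. Each split therefore decides the test for at least a quarter of every undecided group, in expectation. ‖

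A *basis* is an index set $B$ whose forms are a basis of the span of all the $g_i$. For $l\notin B$ write $g_l=\sum_{i\in B}\alpha_{li}g_i$. The *scaled tableau* of $B$ at $h$ is the matrix
$$T^B(h)=\left(\alpha_{li}\,\frac{g_i(h)}{g_l(h)}\right)_{l\notin B,\ i\in B}.$$
For $M\ge1$, the *defect* $\delta_M(B,h)$ is the least number of rows and columns that cover all entries of absolute value greater than $M$. By König's theorem, it is also the largest number of such entries with no two in the same row or column. Clearly $\delta_M(B,h)\le k$.

We want bases of defect zero. A small defect can be removed by few exchanges, at the price of a larger $M$.

**Proposition 3.** *Let $\Lambda=2k^2M$. Given $B$ and $h$, one can compute in $C_d$ operations a basis $B'=\varphi_M(B,h)$ such that*
$$\delta_\Lambda(B',h)=0\qquad\text{and}\qquad |B'\setminus B|\le\delta_M(B,h).$$

*Proof.* Scale the forms so that $g_i(h)=1$ for all $i$. For any basis $B'$, let $S(B')$ be the submatrix of $T^B(h)$ with rows $B'\setminus B$ and columns $B\setminus B'$. Up to sign, its determinant is that of $B'$ relative to $B$, the empty determinant being 1. Choose $B'$ to maximize
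$$\Lambda^{-|B'\setminus B|}\,|\det S(B')|,$$
by enumeration and with a fixed rule for ties.

Pivoting on a nonzero entry of $T^{B'}(h)$ multiplies the determinant by that entry, up to sign, and raises $|B'\setminus B|$ by at most one. By maximality, no entry exceeds $\Lambda$ in absolute value.

Now let $S=S(B')$ have order $s$, and suppose $s>\delta_M(B,h)$. Each nonzero minor of $S$ of order $s-1$ belongs to a basis with $s-1$ elements outside $B$. Its absolute value is therefore at most $|\det S|/\Lambda$, and the entries of $S^{-1}$ are bounded by $1/\Lambda$. Write $S=S_0+S_1$, where the entries of $S_0$ are bounded by $M$, and $S_1$ is supported on at most $\delta_M(B,h)$ rows and columns. Then $S_1$ has rank less than $s$, so $S_1z=0$ for some $z\neq0$. But then $z=S^{-1}S_0z$, and
$$\|z\|_\infty\le \frac{s^2M}{\Lambda}\,\|z\|_\infty\le\tfrac12\|z\|_\infty ,$$
a contradiction. ‖

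We can afford to compute $\varphi_M$ for only one member of each group. The next procedure splits the groups until the basis of one member is also useful to the others. Let
$$q=\lceil\log_{4/3}(32k^3)\rceil,\qquad L=\lceil 8k\ln(32k^2)\rceil .$$

**Procedure 1.** Start with the single group $P$, any basis for it, and $M=1$. Carry out the following *stage* $\lceil\log_2 4k\rceil$ times.

1. Draw $t$ uniformly from $\{0,\dots,L-1\}$.
2. Perform $t$ *blocks*. In each block, form a set $I$ by including every index independently with probability $1/\lfloor\sqrt k\rfloor$, and make $q$ splits on $I$. The parts inherit the basis of their group.
3. In every group, draw a member $h'$ uniformly, and replace the basis $B$ of the group by $\varphi_M(B,h')$. Then set $M\leftarrow2k^2M$.

**Proposition 4.** *Procedure 1 ends with $M=k^{O(\log k)}$ and with at most $2^{O(k^2\log^4k)}$ groups. Its expected cost is $O(|P|\,k^{3/2}\log^4k)+C_d$. If $h$ is uniform in $P$ and $B$ is the final basis of its group, then $\delta_M(B,h)=0$ with probability at least $3/4$.*

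*Proof.* There are $O(k\log^3k)$ splits, and the expected size of $I$ is $O(\sqrt k)$. This gives the bounds on the cost and on the number of groups.

For the last statement, we show that if the expected defect before a stage is at most $\rho$, where $\rho\ge1/4$, then after the stage it is at most $\rho/2$. Here the defect always refers to the current $M$. Starting from $\rho=k$, we end with an expected defect of at most $1/4$. This suffices, since the defect is a nonnegative integer.

Consider one stage. Let $\Lambda=2k^2M$, and let $Z(h)=\varphi_M(B,h)$, where $B$ is the basis of the group of $h$ at the start of the stage. Imagine that $L$ blocks are performed. Let $H_t$ be the expected entropy, in natural units, of the distribution of $Z$ over the group containing $h$ after $t$ blocks.

There are at most $k^{2s}$ bases $B'$ with $|B'\setminus B|=s$, so that $\sum_{B'}(2k^2)^{-|B'\setminus B|}\le2$. By Gibbs' inequality and Proposition 3,
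$$H_0\le\ln2+\rho\ln(2k^2)\le\rho\ln(32k^2). \tag{1}$$

Let $G$ be the group of $h$ after $t$ blocks, and $G'\subseteq G$ its group after one more block. Let $h'$ be an independent uniform member of $G$, and put
$$\delta_t=\delta_\Lambda(Z(h'),h).$$
This is distributed as the new defect at $h$ when the value $t$ is drawn in step 1.

Denote by $\pi$ and $\pi'$ the distributions of $Z$ over $G$ and $G'$. The difference $H_t-H_{t+1}$ is the expected relative entropy of $\pi'$ with respect to $\pi$. This relative entropy is at least $-\ln\pi(\operatorname{supp}\pi')\ge1-\pi(\operatorname{supp}\pi')$. Hence
$$H_t-H_{t+1}\ \ge\ \Pr\{Z\text{ does not take the value }Z(h')\text{ on }G'\}. \tag{2}$$

For each nonzero entry of the scaled tableau of $Z(h')$, the statement that its absolute value exceeds $\Lambda$ is a test. There are at most $k^2$ such tests, and they are determined by $h'$. By Proposition 3, all of them are false at every vector at which $Z$ takes the value $Z(h')$. Thus the event in (2) occurs as soon as one of them is true at $h$ and decided for $h$.

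By König's theorem, $\delta_t$ of these tests, with pairwise disjoint index pairs, are true at $h$. Given $h$ and $h'$, the next set $I$ contains one of these pairs with probability at least
$$1-(1-1/k)^{\delta_t}\ \ge\ \frac{\delta_t}{2k}.$$
On the other hand, given $G$, $h'$ and $I$, the vector $h$ is uniform in $G$. By Proposition 2, the probability that some test with both indices in $I$ remains undecided for $h$ is at most $k^2(3/4)^q\le1/(32k)$. It follows that
$$H_t-H_{t+1}\ \ge\ \frac{\mathbb E\,\delta_t}{2k}-\frac1{32k}.$$
Summing over $t$ and using (1), we find that the expected defect after the stage is
$$\frac1L\sum_{t=0}^{L-1}\mathbb E\,\delta_t\ \le\ \frac{2kH_0}{L}+\frac1{16}\ \le\ \frac\rho4+\frac1{16}\ \le\ \frac\rho2 .\qquad\|$$

## 4. Determining Signs by Groups

Now let $P$ be any finite family of vectors in $\mathbb R^D$, and let $V$ be a set of at most $d^{O(d)}$ linear forms. A *labelled partition* divides $P$ into groups and attaches a label $+$, $-$ or $0$ to some of the pairs (group, form $g\in V$). A label must equal the sign of $g(h)$ for every $h$ in the group. Our aim is to leave few pairs unlabelled.

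We say that the forms $g_1,\dots,g_k$ *support* $g$ at $h$ if $g$ has a representation with little cancellation:
$$g=\sum_l\beta_lg_l,\qquad \sum_l|\beta_lg_l(h)|\le D\,|g(h)| . \tag{3}$$

**Proposition 5.** *If $g,g_1,\dots,g_k$ are drawn independently from one distribution on $V$, then for every fixed $h$ the forms $g_1,\dots,g_k$ support $g$ at $h$ with probability greater than $1/2$.*

*Proof.* Among any $k+1$ forms, choose a maximal independent set of those that vanish at $h$. Scale the forms that do not vanish so that they have value 1 at $h$. Use them to extend the chosen set to a basis of the span of all $k+1$ forms, with determinant of largest possible absolute value.

A nonbasic form that vanishes at $h$ is a combination of vanishing basic forms. For any other nonbasic form, Cramer's rule bounds by 1 the absolute values of its coefficients on the nonvanishing basic forms. In both cases the basis supports the form at $h$. Hence at most $D$ of the $k+1$ forms are not supported by the others. By symmetry, $g$ is one of these with probability at most $D/(2D+1)$. ‖

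**Procedure 2.** The input is $P$, $V$ and a distribution $\nu$ on $V$ given by integer weights.

1. Draw $g_1,\dots,g_k$ independently from $\nu$. Compute all values $g_i(h)$, and divide $P$ into classes according to the signs of these $k$ values.

2. For each class, let $W$ be the common kernel of those $g_i$ that vanish on the class. Restrict all forms to $W$, and apply Procedure 1 to the class, with the nonvanishing $g_i$. Let $M$ be its final parameter, and put $K=3MD^2$.

3. Make $\lceil\log_{4/3}(8D^2K)\rceil$ further splits on the set of all nonvanishing indices.

4. For each group, with basis $B$, and each $g\in V$, proceed as follows. If $g$ vanishes on $W$, assign the label 0. If its restriction to $W$ is not in the span of the basis, assign no label. Otherwise write $g=\sum_i\alpha_ig_i$ on $W$, over those $i\in B$ with $\alpha_i\ne0$, and consider the tests
$$|\alpha_ig_i(h)|>\frac tK\,|\alpha_lg_l(h)|,\qquad i\ne l,\quad t=1,\dots,K. \tag{4}$$
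If one of them is undecided, assign no label. If all are decided, use them to find an index $l$ for which $|\alpha_lg_l(h)|$ is largest throughout the group. For $i\neq l$, let $t_i$ be the least $t$ for which (4) is false, and let $t_l=K$. Put
$$\gamma=\sum_i\operatorname{sign}(\alpha_ig_i(h))\,\frac{t_i}K ,$$
which does not depend on the member $h$. If $|\gamma|>D/K$, assign the sign of $\gamma$ as the label.

**Proposition 6.** *Procedure 2 produces a labelled partition with at most $2^{O(d^2\log^4d)}$ groups, at an expected cost of $O(|P|\,d^{3/2}\log^4d)+C_d$. If $h$ is uniform in $P$ and $g$ is drawn independently from $\nu$, then the group of $h$ has a label for $g$ with probability at least $1/8$.*

*Proof.* Step 1 multiplies a $|P|\times D$ matrix by a $D\times2D$ matrix. Two square matrices of order $D$ can be multiplied in $O(D^{2.38})$ operations [10], so this step costs $O(|P|D^{1.38}+D^{2.38})$. Step 2 is covered by Proposition 4. Step 3 makes $O(\log^2d)$ splits, and step 4 costs $C_d$ in all.

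When $\gamma$ is computed, every member $h$ of the group satisfies
$$\left|\frac{g(h)}{|\alpha_lg_l(h)|}-\gamma\right|\le\frac DK . \tag{5}$$
Hence all labels are correct.

Suppose that (3) holds at $h$, that $\delta_M(B,h)=0$, and that all tests (4), if there are any, are decided for $h$. Restrict (3) to $W$ and express each form in it through the basis. Since the entries of the scaled tableau are bounded by $M$, we obtain
$$|\alpha_ig_i(h)|\le MD\,|g(h)|\qquad\text{for all } i\in B.$$
If $g(h)=0$, then $g$ vanishes on $W$ and receives the label 0. Otherwise the quotient in (5) has absolute value at least $1/(MD)=3D/K$. Then $|\gamma|\ge2D/K$, and again a label is assigned.

By Propositions 5, 4 and 2, the three suppositions fail with probabilities at most $1/2$, $1/4$ and $1/8$, respectively. ‖

We next pass from an average form to every form.

**Proposition 7.** *Let $0<\eta<1$ and $1/\eta=d^{O(1)}$. At an expected cost of $O(|P|\,d^{3/2}\log^5d)+C_d$, one can construct a labelled partition with at most $C_d$ groups which, with probability at least $3/4$, has the following property. For every $g\in V$, the groups without a label for $g$ contain at most $\eta|P|$ vectors in all.*

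*Proof.* Let $\eta'=\eta/6$, and first fix a distribution $\nu$. Apply Procedure 2. Then apply it again within each group, with $\nu$ conditioned on the forms still unlabelled there, and so on. The parts inherit all labels, and a group is left alone once its unlabelled forms have measure zero.

By Proposition 6, each repetition multiplies the probability that a random pair $(h,g)$ is unlabelled by at most $7/8$. After $O(\log d)$ repetitions this probability is at most $\eta'$. There are then at most $2^{O(d^2\log^5d)}\le C_d$ groups, and the expected cost is $O(d^{3/2}\log^5d)$ per vector, plus $C_d$.

Now let $J=\lceil\log_2(4|V|)/\eta'\rceil$. If $|P|<J$, make every vector a group and compute all signs. Otherwise divide $P$ into $J$ nonempty batches of size at most $2|P|/J$, and give every form the weight 1. Treat the batches in turn as above, with $\nu$ proportional to the current weights. After batch $i$, multiply the weight of $g$ by $1+u_i(g)$, where $u_i(g)$ is the fraction of the batch left without a label for $g$. The weights have a known common denominator, so they can be sampled exactly.

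Each batch multiplies the expected total weight by at most $1+\eta'$. By Markov's inequality, with probability at least $3/4$ the final total is at most $4|V|(1+\eta')^J$. Since $1+u\ge2^u$ on $[0,1]$, every $g$ then satisfies
$$\sum_{i=1}^Ju_i(g)\le\log_2(4|V|)+J\log_2(1+\eta')\le3\eta'J .$$
The number of vectors without a label for $g$ is thus at most $(2|P|/J)\cdot3\eta'J=\eta|P|$. ‖

## 5. Solving (DP) Without Repeated Passes

We identify each term $s_j$ with its coefficient vector in $\mathbb R^D$. Evaluation at a point of $Q$ is then a linear form, and section 4 applies.

**Proposition 8.** *Let $f$ be a sum with $n$ terms, and let $0<\theta<1$ with $1/\theta=d^{O(1)}$. At an expected cost of $O(n\,d^{3/2}\log^5d)+C_d$, one can construct an implicit list of at most $(d/\theta)^{O(d^2)}$ sums, called pieces, such that:*

*(a) $f$ is the maximum of the pieces on $Q$;*

*(b) each piece has at most $\theta n$ terms, and can be written out in $O(d\theta n)+C_d$ operations;*

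*(c) the values of all pieces at a given $y\in Q$ can be computed in a total of $O(d\theta n)+C_d$ operations.*

*Proof.* We may assume $n\ge1$. Let $\eta=\theta/(d+2)$. The sets
$$\{j\mid s_j(p)>0>s_j(p')\},\qquad p,p'\in\mathbb R^d,$$
form a family of Vapnik–Chervonenkis dimension $O(d)$. By the $\varepsilon$-net theorem [4], a random sample of $r=(d/\eta)^{O(1)}$ terms meets all such sets of size greater than $\eta n/(d+1)^2$, with probability at least $3/4$. Draw such a sample.

Let $V$ consist of the points of $Q$ determined by $d$ independent equations, each being either $s_j=0$ for a sampled term or a bound of $Q$. Then $|V|\le(r+2d)^d$. A term *crosses* a simplex if it is positive at one vertex and negative at another. List all simplices, of any dimension, that have their vertices in $V$ and are crossed by no sampled term. There are at most $(d/\theta)^{O(d^2)}$ of them.

The sampled terms cut $Q$ into polytopes with vertices in $V$, so by Carathéodory's theorem the listed simplices cover $Q$. If the sample has the above property, each of them is crossed by at most $\eta n$ terms.

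Apply Proposition 7 to the terms and to $V$. For each group $G$, compute $s_G=\sum_{j\in G}s_j$, at a total cost of $O(dn)$. Call $G$ *settled* on a listed simplex $\Delta$ if it has labels at all vertices of $\Delta$, and these do not include both $+$ and $-$. There is then a known sign $\sigma_G^\Delta\in\{1,-1\}$ such that $|s_j|=\sigma_G^\Delta s_j$ on $\Delta$ for all $j\in G$. Define the piece
$$f_\Delta=s_0+\sum_{G\text{ settled}}\sigma^\Delta_Gs_G+\sum_{G\text{ unsettled}}\ \sum_{j\in G}|s_j| .$$
Then $f_\Delta\le f$ everywhere, with equality on $\Delta$. This proves (a).

An unsettled group either lacks a label at one of at most $d+1$ vertices, or consists entirely of terms that cross $\Delta$. With probability at least $1/2$, therefore, all pieces have at most $(d+1)\eta n+\eta n=\theta n$ terms. We check this from the group sizes in $C_d$ operations, and repeat the whole construction until it holds. This proves (b).

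For (c), find a listed simplex containing $y$. If $G$ is settled on it, then $\sum_{j\in G}|s_j(y)|=|s_G(y)|$. For the other groups, which contain at most $\theta n$ terms, compute $\sum_{j\in G}|s_j(y)|$ directly. From these numbers and the values $s_G(y)$, all the $f_\Delta(y)$ are obtained in $C_d$ operations. ‖

For a nonempty finite family $F$ of sums, let $(v(F),y(F))$ be the lexicographic minimum of $(\max_{f\in F}f(y),\,y)$ over $y\in Q$. We call this the *solution* of $F$. The sets
$$\{y\in Q\mid (f(y),y)\text{ is lexicographically smaller than }(v(F),y(F))\},\qquad f\in F,$$
are convex and have no common point. By Helly's theorem, some subfamily with at most $d+1$ members has the same solution as $F$. Moreover, adding a sum $f$ changes the solution exactly when $f(y(F))>v(F)$. We thus have an LP-type problem of combinatorial dimension at most $d+1$, and the following result applies.

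**Clarkson's reweighting algorithm** ([9]; see [6], [13] for LP-type problems). *The solution of a family $F$ with $N$ members is found in an expected number of $O(d\log(2N))$ rounds. A round computes the solution of a subfamily $F'$ with at most $\kappa=6(d+1)^2$ members, and determines all $f\in F$ with $f(y(F'))>v(F')$. Its remaining work is polynomial in $N$ and $d$.*

**Procedure 3.** The input is a family of at most $\kappa$ sums, and the output is its solution.

1. If none of the sums has any terms, the problem is a linear program in $d+1$ variables with at most $\kappa+2d$ constraints. Solve it by enumerating vertices, and stop.
2. Apply Proposition 8 to each sum, and let $F$ be the family of all pieces.
3. Run Clarkson's algorithm on $F$. In each round, write out the members of $F'$ by (b), solve $F'$ by a recursive call, and evaluate all members of $F$ at $y(F')$ by (c).

*Proof of Theorem 2.* Apply Procedure 3 to the single sum $f$, with $n\ge1$ terms. By (a) and induction on the number of terms, the output is always the solution of (DP).

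The expected number of rounds in any call is at most
$$R=O\big(d^3\log(d/\theta)\big).$$
Take $\theta=\theta_0d^{-8}$, with an absolute constant $\theta_0>0$ so small that, for all $d\ge2$,
$$R\le\theta^{-1/2}\qquad\text{and}\qquad\kappa\,\theta^{1/2}\le\tfrac12 .$$
The sums in a call at depth $i$ have at most $\theta^in$ terms each. The depth is therefore at most $1+\log n/\log(1/\theta)$. The expected number of calls at depth $i$ is at most $R^i\le\theta^{-i/2}$, and the expected number of all calls is at most $2\theta^{-1/2}\sqrt n$.

Write $w=d^{3/2}\log^5d$. Step 2 of the first call has expected cost $O(wn)+C_d$, since there is only one sum. To each call at depth $i\ge1$, charge its own steps 1 and 2, and the nonrecursive work of the round that created it. Whatever has happened earlier, the expected charge is $O(\kappa w\theta^in)+C_d$. The expected total is thus at most
$$O(wn)\Big(1+\kappa\sum_{i\ge1}\theta^{i/2}\Big)+C_d\sqrt n\ =\ O(wn)+C_d\sqrt n .$$
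Since $C_d\sqrt n\le n+C_d^2$, this is $O(n\,d^{3/2}\log^5d)+2^{O(d^3)}$. ‖

Together with Proposition 1, this proves Theorem 1.

## 6. Remaining Difficulties

A dense instance of (LKP) contains $mn$ coefficients. The leading term in Theorem 1 is therefore within a factor $O(\sqrt m\log^5m)$ of the cost of reading the data. The factor $\sqrt m$ arises in Proposition 4, where the random set $I$ must contain both indices of a large tableau entry. We do not know whether it can be removed.

The additive term makes the algorithm of theoretical interest only, and we have not implemented it. We count arithmetic operations, as do [3], [9], [17] and [19], and claim no bound on the lengths of the intermediate numbers. Finally, the median version of the Balas–Zemel procedure is deterministic. Our bound holds for every input, but only in expectation over the algorithm's own random choices.
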